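\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\def\R{{\mathbb{R}}}
\def\Q{{\mathbb{Q}}}
\def\m{{\mathfrak{m}}}
\def\Tr{{\rm Tr}}

\title{\bf\sf Convex-concave Polynomials are SDP Representable:\\
Exact Robust Counterparts without SOS-convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that every convex-concave polynomial $h(x,y)$ has an exact semi-definite programming (SDP) representation as a saddle function. The same holds on a product of compact convex sets if $h$ is convex-concave on a neighborhood of that product. No sums-of-squares condition and no curvature condition is needed. Consequently, robust polynomial programs that are convex in the decision and concave in the uncertainty, near compact SDP representable uncertainty sets, are equivalent to a single SDP. The proof has two parts. The first is a general criterion: a semi-algebraic kernel of finite rank that is comparable to the square of a semi-algebraic pseudometric has a positive semi-definite factorization. The second constructs such a pseudometric for every convex-concave polynomial, however degenerate its Hessian.
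\end{abstract}

{\bf Keywords:} Robust optimization, convex-concave polynomial, SOS-convexity, semi-definite representation, real closed field.

\section{Introduction}

A robust constraint requires $h(x,y)\le 0$ for all $y$ in an uncertainty set $\Omega$. Chieu, Feng, Gao, Li and Wu \cite{CFGLW} studied the worst-case function $\max_{y\in\Omega}h(x,y)$ when $\Omega$ is compact and SDP representable, and $h$ is a polynomial that is SOS-convex in $x$ and affine in $y$. They called these functions SOS-convex semi-algebraic and showed that the resulting programs can be solved by one SDP. Their work extends \cite{JLV,Las}, and it has recently been carried over to two-stage problems \cite{DCJL,JHY}.

The natural hypothesis in robust optimization is convexity in $x$ and concavity in $y$ \cite{BHV}. SOS-convexity is strictly stronger than convexity \cite{AP}, and there are convex forms that are not even sums of squares \cite{Sau}. One cannot dispense with it by an appeal to semi-algebraicity, because Scheiderer \cite{Sch18} found convex semi-algebraic sets with no SDP representation. The general positive results of Helton and Nie \cite{HN} and Scheiderer \cite{Sch25} require SOS-convexity or a smooth boundary of positive curvature. Juditsky and Nemirovski \cite{JN} identified the property of $h$ that is needed, namely conic representability as a saddle function, and developed a calculus for it from basic examples. This leaves the following question.

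\begin{center}
{\it Is every convex-concave polynomial SDP representable as a saddle function,\\ so that its robust counterparts have exact SDP formulations?}
\end{center}

We show that the answer is yes. The contributions are as follows.
\begin{itemize}
\item[(1)] In Section 3, we attach to $h$ a kernel $k_h$, the saddle analogue of the Bregman divergence. We prove that $\sqrt{k_h}$ is comparable to a semi-algebraic pseudometric (Theorem \ref{th:metric}).
\item[(2)] In Section 4, we prove that every kernel with this property has a positive semi-definite factorization (Theorem \ref{th:factor}). This criterion assumes neither smoothness nor compactness. It gives the SDP representation of $h$ (Theorem \ref{th:main}), with a size that is bounded independently of the coefficients of $h$.
\item[(3)] In Section 5, we obtain exact SDP formulations of robust programs with concave polynomial uncertainty, without a constraint qualification (Theorem \ref{th:robust}). On compact decision sets, the worst-case functions turn out to lie in the class of \cite{CFGLW}.
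\end{itemize}

When $y$ is absent, Theorem \ref{th:main} says that the epigraph of a convex polynomial is SDP representable. The general statement does not reduce to that case, since an infinite supremum of representable functions need not be representable.

Several of the tools are due to others. The link between lifts and factorizations is from Gouveia, Parrilo and Thomas \cite{GPT}. Testing representability by sums of squares in tensor products of real closed fields, and absorbing infinitesimal errors there, is Scheiderer's method \cite{Sch21,Sch25}. Hahn series were applied to representability in \cite{BKT}. The weights in Section 3 are the usual ones in the geometry of convex functions of finite type \cite{BNW,Schulz}, and the induction on them follows the pattern of weighted resolution of singularities \cite{ATW}.

\section{Preliminaries}

A set is \emph{SDP representable} if it is a linear image of the solution set of a linear matrix inequality. Such sets are closed under finite intersections, affine images and affine preimages. The cone of affine functions that are nonnegative on such a set is again SDP representable \cite[Corollary 1.9]{Sch21}. We write $S^N_+$ for the cone of positive semi-definite $N\times N$ matrices. Quantifier elimination, semi-algebraic choice and the transfer principle \cite{BCR} are used freely.

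A polynomial $h$ on $\R^n\times\R^m$ is \emph{convex-concave} on $U\times V$ if $h(\cdot,y)$ is convex on $U$ for $y\in V$ and $h(x,\cdot)$ is concave on $V$ for $x\in U$. It is \emph{biaffine} if it is affine in $x$ and in $y$ separately. Our standing assumption is the following.
\begin{itemize}
\item[(H)] Each of $X\subseteq\R^n$ and $Y\subseteq\R^m$ is either the whole space or a nonempty compact convex semi-algebraic set. The polynomial $h$ is convex-concave on $U\times V$, where $U\supseteq X$ and $V\supseteq Y$ are open and convex.
\end{itemize}

\begin{definition}[{\bf SDP representable saddle functions}, cf.\ \cite{JN}]
We call $h$ \emph{SDP representable on $X\times Y$} if there is an SDP representable set $\mathcal S\subseteq\R^n\times\R^m\times\R$ such that
\begin{equation}\label{eq:rep}
h(x,y)=\min\{t+q^Ty:(x,q,t)\in\mathcal S\}\quad\mbox{for all }(x,y)\in X\times Y.
\end{equation}
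\end{definition}

We write $a\lesssim b$ if $|a|\le Cb$ for a real constant $C$, and $a\asymp b$ if $a\lesssim b$ and $b\lesssim a$.

Unless stated otherwise, all fields are real closed and contain $\R$. An element $a$ is \emph{bounded} if $a\lesssim1$, and \emph{infinitesimal} if $|a|<\varepsilon$ for every real $\varepsilon>0$. In a field, $a=o(b)$ means that $a$ is an infinitesimal multiple of $b$. The bounded elements form a valuation ring with residue field $\R$. Its valuation is denoted by $v$, and the value group $v(K)$ of a field $K$ is an ordered $\Q$-vector space. For such a space $\Gamma$, the \emph{Hahn field} $\R((\Gamma))$ consists of the series $\sum a_\gamma T^\gamma$ with real coefficients and well-ordered support. We need three standard facts.
\begin{itemize}
\item[(F1)] Every extension of $K$ embeds over $K$ into an ultrapower of $K$. Any two extensions of $K$ embed over $K$ into a common field \cite{CK}.
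\item[(F2)] If $K$ is a Hahn field (for instance $\R$) and $R\supseteq K$, then $R$ embeds over $K$ into $\R((v(R)))$. A prescribed $t>0$ with $v(t)\notin v(K)$ can be sent to $T^{v(t)}$. This follows by extending the cross-section of $v$ and using the uniqueness of maximal immediate extensions \cite{Kap}.
\item[(F3)] Let $E\supseteq\R$ be an ordered field, not necessarily real closed, with divisible value group. Its real closure is its henselization \cite{EP}. Hence any finite subset of the real closure lies in $E[\beta]$, where $\beta$ is a bounded root of some $f\in E[Z]$ with bounded coefficients and $f'(\beta)$ is not infinitesimal \cite{Ray}.
\end{itemize}

\section{Metric kernels}

\begin{definition}[{\bf Metric kernels}]
A \emph{kernel} on a semi-algebraic set $Z$ is a function $k(z,z')=\phi(z)^T\psi(z')$, where $\phi,\psi:Z\to\R^l$ are semi-algebraic. It is \emph{metric} if there are a semi-algebraic pseudometric $\mu$ on $Z$ and a real constant $C\ge1$ with
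\begin{equation}\label{eq:metric}
C^{-1}\mu^2\le k\le C\mu^2 .
\end{equation}
\end{definition}

For $z=(x,y)$ and $z'=(x',y')$, the \emph{gap kernel} of $h$ is
\begin{equation}\label{eq:gap}
\begin{aligned}
k_h(z,z')={}&\big[h(x,y')-h(z')-\nabla_xh(z')^T(x-x')\big]\\
&+\big[h(z)+\nabla_yh(z)^T(y'-y)-h(x,y')\big].
\end{aligned}
\end{equation}
Both brackets are nonnegative when $h$ is convex-concave. We put $d_h=\sqrt{k_h}$.

\begin{example}[{\bf A metric kernel and a non-metric kernel}]\ 
\begin{itemize}
\item[(1)] Let $h=x^2y^2-y^2$ on $[-\frac12,\frac12]\times\R$. Then $k_h=y'^2(x-x')^2+(1-x^2)(y-y')^2$. This kernel is metric, with $\mu=|y-y'|+|xy-x'y'|$.
\item[(2)] Let $g$ be a positive definite form that is not a sum of squares. Then $\sqrt{g(z-z')}$ satisfies the triangle inequality up to a constant factor. However, $g(z-z')$ is not a sum of squares of kernels: otherwise, fixing a generic $z'$ and comparing lowest order terms at $z=z'$ would make $g$ a sum of squares. This is the obstruction of \cite{Sch18}. It shows why the exact triangle inequality matters in Section 4.
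\end{itemize}
\end{example}

We will prove that all gap kernels are metric under (H). Fix a degree bound, and let $\mathcal P$ be the space of polynomials within that bound, modulo biaffine polynomials. A class is represented by its member without biaffine monomials. Let $B_\eta=[-\eta,\eta]^{n+m}$. A vector is \emph{split} if it lies in $\R^n\times0$ or in $0\times\R^m$, and an affine map is \emph{split} if it acts on $x$ and $y$ separately. The kernel $k_h$ depends only on the class of $h$, and $k_{h\circ A}(z,z')=k_h(Az,Az')$ for split $A$.

Let $h_z$ be the representative of $h(z+\cdot)$. Let $\rho^h_z(\zeta)$, or simply $\rho_z(\zeta)$, be the sum of the absolute values at $\zeta$ of the bihomogeneous components of $h_z$.

\begin{lemma}[{\bf Basic estimates}]\label{lem:basic}
Let $Z=X\times Y$ be compact and convex, and let $h\in\mathcal P$ be convex-concave on $Z+B_\eta$. The following hold for $z,z',z''\in Z$, with constants independent of $h$.
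\begin{itemize}
\item[{\rm(1)}] $k_h(z,z')\asymp k_h(z',z)\asymp\rho_z(z'-z)$.
\item[{\rm(2)}] For a fixed number of split vectors $\zeta_i$ in a fixed bounded set, all coefficients of the polynomial $(s_i)\mapsto h_z(\sum s_i\zeta_i)$ are $\lesssim\sum\rho_z(\zeta_i)$.
\item[{\rm(3)}] $d_h(z,z'')\lesssim d_h(z,z')+d_h(z',z'')$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $g(s,t)$ be a bivariate polynomial that is convex-concave near $(s_0,t_0)$. We claim that $g$ is biaffine if $g(\cdot,t_0)$ and $g(s_0,\cdot)$ are affine. We may assume $(s_0,t_0)=0$, $g(s,0)=g(0,t)=0$ and $g_{st}(0,0)=0$. Since $g_{ss}\ge0$ vanishes for $t=0$, so does $g_{sst}$. Hence $g_t(s,0)=0$, and similarly $g_s(0,t)=0$. If $g\ne0$, then $g=t^jw(s)+O(t^{j+1})$ with $j\ge2$, $w\neq0$ and $w(0)=w'(0)=0$. Letting $t\downarrow0$ in $g_{ss}\ge0$ and $g_{tt}\le0$ gives $w''\ge0$ and $w\le0$ near $0$. This forces $w=0$, and the claim follows.

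Let $\zeta=(a,b)$ satisfy $z+\zeta\in Z$ or $\zeta\in B_{\eta/2}$. Then $g(s,t)=h(x+sa,y+tb)$ is convex-concave on a fixed square containing $[0,1]^2$ in its interior. Modulo biaffine polynomials, such polynomials form a closed cone. Each of
\[
k_h(z,z+\zeta),\qquad k_h(z+\zeta,z),\qquad H(\zeta):=h_z(a,0)-h_z(0,b)
\]
is a linear functional of $g$. It is the sum of the absolute first order Taylor remainders along one horizontal and one vertical side of $[0,1]^2$. By the claim, it is positive on the nonzero elements of the cone. By compactness it is comparable to any norm of the class of $g$, and so to $\rho_z(\zeta)$. This proves (1).

The function $H$ is convex on $B_{\eta/2}$. Also $\rho_z(s\zeta)\le\rho_z(\zeta)$ for $|s|\le1$, and $\rho_z(2\zeta)\lesssim\rho_z(\zeta)$. Thus $|h_z(\sum s_i\zeta_i)|\le\rho_z(\sum s_i\zeta_i)\lesssim\sum\rho_z(\zeta_i)$ for $|s_i|\le1$, which gives (2). For (3), apply (2) at $z'$ to the $x$- and $y$-parts of $z-z'$ and $z''-z'$.
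\end{proof}

\noindent{\bf Weights and models.} Let $h\in\mathcal P$ be convex-concave near $0$. For a split vector $e$, the order of vanishing $a$ of $s\mapsto h(se)$ at $0$ is a positive even integer or $\infty$. We call $2/a\in[0,1]$ the \emph{weight} of $e$. By Lemma \ref{lem:basic}(2), the vectors of weight at most $\omega$ form a subspace in each of the two factors. Choose split coordinates in which all these subspaces are coordinate subspaces. Give $z_i$ the weight $\omega_i$ of the $i$th basis vector $e_i$, and put
\[
W(h)=\sum_i\omega_i,\qquad \delta_r(z)=(r^{\omega_i}z_i)_i .
\]
The invariant $W$ takes finitely many values. Lemma \ref{lem:basic}(2), applied to the vectors $r^{\omega_i}e_i$ as $r\downarrow0$, shows that every monomial of $h$ has weight at least $2$.

The \emph{model} $\bar h$ of $h$ is the sum of the terms of $h$ that have weight $2$ and contain no variable of weight zero. It is the limit of $r^{-2}h\circ\tilde\delta_r$ as $r\downarrow0$, where $\tilde\delta_r$ is $\delta_r$ followed by multiplication of the weight zero variables by $r$. Hence $\bar h$ is convex-concave on the whole space. Let $E_+$ be the span of the $e_i$ with $\omega_i>0$. Then
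\begin{equation}\label{eq:nondeg}
\bar h(e)\ne0\quad\mbox{for every nonzero split }e\in E_+ .
\end{equation}
Indeed, the zero set of the nonnegative convex polynomial $\bar h(\cdot,0)$ is a subspace. It is invariant under $\delta_r$, and so is spanned by homogeneous vectors. For a nonzero homogeneous split $e\in E_+$, the number $\bar h(e)$ is the lowest nonzero coefficient of $h(se)$. The same argument applies to $-\bar h(0,\cdot)$.

Let $\mathfrak g$ be the space of split affine vector fields spanned by the fields $\partial_i$ with $\omega_i>0$ and the fields $z_j\partial_i$ with $\omega_j<\omega_i$, where $i,j$ belong to the same factor. It is graded by the amount by which a field lowers weights. The maps $z\mapsto z+\xi(z)$ with $\xi\in\mathfrak g$ form a group $\mathcal G$. For $A$ in a bounded subset of $\mathcal G$, we have $\delta_rA\delta_r^{-1}\to{\rm id}$ as $r\downarrow0$. Let $\mathfrak t\subseteq\mathfrak g$ consist of the constant fields supported on the variables of weight $1$.

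The next lemma is where convexity and concavity interact.

\begin{lemma}[{\bf Symmetries of a model}]\label{lem:sym}
For $\xi\in\mathfrak g$, the derivative $\xi\bar h$ is biaffine if and only if $\xi\in\mathfrak t$.
\end{lemma}
\begin{proof}
Write $h$ for $\bar h$, with subscripts $x,y$ denoting derivatives. If $\omega_i=1$, the matrices $h_{xx}$ and $h_{yy}$ are affine in $z_i$, because their entries have weight less than $2$. They are semi-definite everywhere, so they do not depend on $z_i$. Thus $\partial_ih$ is biaffine.

Conversely, suppose that $\xi h$ is biaffine, where $\xi=(P,Q)=(p+Nx,\,q+N'y)$. We may assume that $\xi$ is homogeneous and lowers weights by $\lambda>0$. Its flow preserves the class of $h$. If $p=0$ and $q=0$, then $h(e^{tN}x,0)=h(x,0)$. By \eqref{eq:nondeg}, $h(\cdot,0)$ is coercive in the variables of positive weight. The polynomial curve $e^{tN}x$ is therefore bounded, so $N=0$. Likewise $N'=0$. It remains to rule out the case where $(p,q)\ne0$ and $\lambda=2/a$ with $a\ge4$.

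Put $\Psi=h_{xx}[P,P]-h_{yy}[Q,Q]\ge0$. We first show that
\begin{equation}\label{eq:inv}
\Psi(z)=0\ \Longrightarrow\ N\ker h_{xx}(z)\subseteq\ker h_{xx}(z).
\end{equation}
At such a point, $P\in\ker h_{xx}$ and $Q\in\ker h_{yy}$. Let $u\in\ker h_{xx}$. First derivatives of a semi-definite matrix function vanish on pairs of kernel vectors, so $h_{xxx}[P,u,\cdot]=0$. Differentiating $\xi h$ in the directions $u$ and $Nu$ now gives
\[
h_{xxy}[u,Nu,Q]=-h_{xx}[Nu,Nu].
\]
With $c=h_{xxyy}[u,u,Q,Q]$, it follows that
\begin{align*}
0&\le h_{xx}(x,y+\varepsilon Q)[u+\varepsilon Nu,u+\varepsilon Nu]=\varepsilon^2\big(\tfrac c2-h_{xx}[Nu,Nu]\big)+O(\varepsilon^3),\\
0&\ge h_{yy}(x+\varepsilon u,y)[Q,Q]=\varepsilon^2\tfrac c2+O(\varepsilon^3).
\end{align*}
Hence $h_{xx}[Nu,Nu]=0$, which proves \eqref{eq:inv}.

Suppose $Np\ne0$, and let $u=N^jp\ne0$ with $j\ge1$ maximal. Its weight $(j+1)\lambda$ equals $2/b$ for an even integer $b$. Since $\Psi$ is homogeneous of weight $2-2\lambda$, the nonnegative polynomial $\Psi(su,0)$ is zero or a monomial of degree $b-2/(j+1)$. This number is not an even integer, so $\Psi(u,0)=0$. At $(u,0)$ we have $P=p$, and \eqref{eq:inv} gives $u\in\ker h_{xx}(u,0)$. But $h_{xx}(u,0)[u,u]=b(b-1)h(u,0)>0$. Therefore $Np=0$, and by symmetry $N'q=0$.

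Now $g(s,t)=h(sp,tq)$ is a form of degree $a$. Its derivative $g_s+g_t$ is biaffine and homogeneous of degree $a-1\ge3$, so it vanishes. Thus $g$ is a multiple of $(s-t)^a$. Being convex-concave, it is zero, contrary to \eqref{eq:nondeg}.
\end{proof}

We also need a gluing argument in the style of the Whitney and McShane extension theorems.

\begin{lemma}[{\bf Gluing pseudometrics}]\label{lem:glue}
Let $d:S\times S\to[0,\infty)$ vanish on the diagonal and satisfy symmetry and the triangle inequality up to constants. Let $r:S\to[0,\infty)$ and $u:S\to\R^l$ satisfy:
\begin{itemize}
\item[{\rm(a)}] $r(z')\lesssim r(z)+d(z,z')$;
\item[{\rm(b)}] $\|u(z)-u(z')\|+r(z)+r(z')\asymp d(z,z')+r(z)+r(z')$;
\item[{\rm(c)}] for some $c>0$ and every $w$ with $r(w)>0$, the set $S_w=\{z:d(w,z)\le c\,r(w)\}$ carries a pseudometric $\mu_w\asymp d$, with constants independent of $w$.
\end{itemize}
Then $S$ carries a pseudometric $\mu\asymp d$. The constants depend only on those in the hypotheses, and a semi-algebraic family of data gives a semi-algebraic family of pseudometrics.
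\end{lemma}
\begin{proof}
Call $f$ \emph{Lipschitz} if $|f(z)-f(z')|\lesssim d(z,z')$. After decreasing $c$, (a) gives $r\asymp r(w)$ on $S_w$. For a small constant $c_1>0$, let $f_w=\max\{0,c_1r(w)-\mu_w(w,\cdot)\}$ on $S_w$, and let $f_w=0$ elsewhere. If $f_w(z)>0$ and $z'\notin S_w$, then $d(z,z')\gtrsim r(w)$. So the $f_w$ are uniformly Lipschitz. Taking $w=z$ and $w=z'$, we see that $\mu_1(z,z')=\sup_w|f_w(z)-f_w(z')|$ satisfies
\[
\min\{d(z,z'),\,r(z)+r(z')\}\lesssim\mu_1(z,z')\lesssim d(z,z').
\]
(If $r\equiv0$, put $\mu_1=0$.) Set $\tilde u(z)=u(z)$ if $r(z)=0$, and otherwise
\[
\tilde u_i(z)=\sup\{u_i(w)-L\mu_w(w,z):f_w(z)>0\}.
\]
For these $w$, (b) gives $|u_i(w)-u_i(z)|\lesssim r(w)\asymp r(z)$. Hence $0\le\tilde u_i-u_i\lesssim r$. If the constant $L$ is large, only points $w$ with $f_w(z)\ge c_1r(w)/2$ matter in the supremum. They satisfy $f_w(z')>0$ whenever $d(z,z')<c_2r(z)$, for a small constant $c_2>0$. For such $z'$ we get $\tilde u_i(z)-\tilde u_i(z')\le C\,d(z,z')$. For all other pairs, $r(z)+r(z')\lesssim d(z,z')$, and the same bound follows from (b). Thus $\tilde u$ is Lipschitz. Since (b) also holds for $\tilde u$, we may take $\mu(z,z')=\mu_1(z,z')+\|\tilde u(z)-\tilde u(z')\|$.
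\end{proof}

Let $h^\circ\in\mathcal P$ be convex-concave near $0$. We call it \emph{good} if for each $\eta>0$ there are $\varepsilon>0$ and a neighborhood $\mathcal U$ of $h^\circ$ with the following property: for the $h\in\mathcal U$ that are convex-concave on $B_\eta$, there is a semi-algebraic family of pseudometrics $\mu_h\asymp d_h$ on $B_\varepsilon$, with constants independent of $h$.

\begin{proposition}[{\bf Local metrization}]\label{prop:good}
Every $h^\circ\in\mathcal P$ that is convex-concave near $0$ is good.
\end{proposition}
\begin{proof}
We use descending induction on $W(h^\circ)$. Let $\bar h$ be the model of $h^\circ$. Since $r^{-2}h^\circ\circ\tilde\delta_r\to\bar h$ and $\tilde\delta_r\to0$, it suffices to verify the definition for $\bar h$ and $\eta=1$.

\smallskip
\emph{Step 1: A normal form.} Let $\mathcal P^-\subseteq\mathcal P$ be spanned by the monomials of weight less than $2$, and let $[h]^-$ be the component of $h$ in $\mathcal P^-$. For $\nu=\sum\nu_\alpha z^\alpha\in\mathcal P^-$, put
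\[
|\nu|_\omega=\max_\alpha|\nu_\alpha|^{1/(2-\omega^T\alpha)},\qquad\mbox{so that}\quad |r^{-2}\nu\circ\delta_r|_\omega=|\nu|_\omega/r .
\]
By Lemma \ref{lem:sym}, the graded linear map $\mathfrak g\to\mathcal P^-$, $\xi\mapsto\xi\bar h$, has kernel $\mathfrak t$. Choose a graded complement $\mathcal N$ of its image, and consider the equation
\begin{equation}\label{eq:normal}
[h\circ A]^-\in\mathcal N,\qquad A\in\mathcal G.
\end{equation}
By the implicit function theorem, for every $h\in\mathcal P$ near $\bar h$, its solutions in a fixed neighborhood of the identity form a family $A_{h,u}$. Here $u$ ranges over a small closed ball in $\mathfrak t$ and is the $\mathfrak t$-component of $c_h(u):=A_{h,u}(0)$. The family is smooth and semi-algebraic in $(h,u)$, and $A_{\bar h,u}$ is translation by $u$.

From now on, let $h$ be near $\bar h$ and convex-concave on $B_1$. The map $c_h$ is $C^1$-close to the inclusion of $\mathfrak t$. At points of $\mathfrak t$, the form $\bar h_{xx}\oplus(-\bar h_{yy})$ is positive definite on $\mathfrak t$. Keeping only the quadratic terms of $\rho$ for the lower bound, Lemma \ref{lem:basic}(1) gives
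\begin{equation}\label{eq:center}
d_h(c_h(u),c_h(u'))\asymp\|u-u'\|.
\end{equation}
Define
\begin{equation}\label{eq:scale}
r_h(z)=\min_u\big\{d_h(z,c_h(u))+\big|[h\circ A_{h,u}]^-\big|_\omega\big\},
\end{equation}
and choose a minimizer $u_h(z)$ semi-algebraically. Both $r_h(z)$ and $u_h(z)$ tend to $0$ as $(h,z)\to(\bar h,0)$. By \eqref{eq:center} and Lemma \ref{lem:basic}(3), they satisfy (a) and (b) of Lemma \ref{lem:glue}. It remains to prove (c).

\smallskip
\emph{Step 2: Rescaling.} When $r=r_h(z)>0$, put
\[
A=A_{h,u_h(z)},\qquad h'=r^{-2}h\circ A\circ\delta_r,\qquad \zeta=\delta_r^{-1}A^{-1}z,\qquad f_{h,z}=h'(\zeta+\cdot).
\]
Consider any sequence $(h,z)\to(\bar h,0)$ with $r>0$. We have $|[h']^-|_\omega\le1$, and the remaining part of $h'$ tends to $\bar h$. Along a subsequence, therefore, $h'\to\bar h+\nu$ with $\nu\in\mathcal P^-$.

Let $e\in E_+$ be nonzero and split, and let $\omega$ be the least weight of its nonzero coordinates. For every point $w$,
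\begin{equation}\label{eq:degree}
s\mapsto(\bar h+\nu)(w+se)\quad\mbox{has degree exactly }2/\omega .
\end{equation}
Indeed, no higher degree occurs, and the coefficient of $s^{2/\omega}$ is the value of $\bar h$ at the weight $\omega$ part of $e$, which is nonzero by \eqref{eq:nondeg}. In particular, $\rho_w^{\bar h+\nu}>0$ on $E_+\setminus\{0\}$.

By \eqref{eq:scale} and Lemma \ref{lem:basic}(1), $\rho_0^{h'}(\zeta)\lesssim1$. The weight zero coordinates of $\zeta$ are those of $z$, so they tend to $0$. If $\|\zeta\|\to\infty$, a limit $e$ of $\zeta/\|\zeta\|$ would lie in $E_+$ and satisfy $\rho_0^{\bar h+\nu}(e)=0$, which is impossible. So we may assume $\zeta\to\zeta_\infty\in E_+$. Then the $f_{h,z}$ are eventually convex-concave on $B_{1/4}$, and they converge to $f=(\bar h+\nu)(\zeta_\infty+\cdot)$.

\smallskip
\emph{Step 3: Every such limit satisfies $W(f)>W(h^\circ)$.} Work in either factor and fix $\omega>0$. Let $E_\omega$ be the span of the $e_i$ with $\omega_i\ge\omega$. Let $L_\omega$ be the subspace of vectors whose weight with respect to $f$ is less than $\omega$. The order of a nonzero polynomial is at most its degree, so \eqref{eq:degree} gives $L_\omega\cap E_\omega=0$. Integrating ${\rm codim}\,L_\omega\ge\dim E_\omega$ over $\omega$ yields $W(f)\ge W(h^\circ)$.

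Suppose equality holds. Then $L_\omega$ and $E_\omega$ are complementary for all $\omega>0$. Adding to each $e_i$ a combination of basis vectors of larger weight, we obtain vectors $Le_i$ of $f$-weight at most $\omega_i$, where $L\in\mathcal G$ is linear. By Lemma \ref{lem:basic}(2), $[f\circ L]^-=0$. Since $f\circ L-\bar h\in\mathcal P^-$, we get $f\circ L=\bar h$. Thus $h'\circ G\to\bar h$, where $G\in\mathcal G$ is the map $w\mapsto\zeta_\infty+Lw$.

Put $A'=A_{h'\circ G,0}$, so that $A'\to{\rm id}$, and let
\[
\hat A=A\,\delta_r\,GA'\,\delta_r^{-1}\in\mathcal G .
\]
Then $\hat A\to{\rm id}$ and $h\circ\hat A=r^2(h'\circ GA')\circ\delta_r^{-1}$. As $\mathcal N$ is graded, $\hat A$ solves \eqref{eq:normal}, and so it competes in \eqref{eq:scale}. However,
\[
d_h(z,\hat A0)+\big|[h\circ\hat A]^-\big|_\omega
=r\Big(d_{h'}(\zeta,GA'0)+\big|[h'\circ GA']^-\big|_\omega\Big),
\]
and the expression in parentheses tends to $0$. This contradicts $r=r_h(z)$.

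\smallskip
\emph{Step 4: Conclusion.} By Step 2, the limits $f$ form a compact set which $f_{h,z}$ approaches as $(h,z)\to(\bar h,0)$. They are good by Step 3 and induction. A finite cover gives $\varepsilon_1>0$ and a semi-algebraic family of pseudometrics on $B_{\varepsilon_1}$, uniformly comparable to $d_{f_{h,z}}$, for $(h,z)$ near $(\bar h,0)$. Transport them by $\Phi(w)=A\delta_r(\zeta+w)$ and multiply by $r$. This gives pseudometrics uniformly comparable to $d_h$ on $\Phi(B_{\varepsilon_1})$.

Finally, for small $c,\varepsilon>0$, for $h$ near $\bar h$ and $z\in B_\varepsilon$, the set $\Phi(B_{\varepsilon_1})$ contains every $z'\in B_\varepsilon$ with $d_h(z,z')\le cr$. Otherwise there is a sequence $(h,z,z')\to(\bar h,0,0)$ for which $w=\Phi^{-1}z'$ satisfies $\|w\|\ge\varepsilon_1$ and $\rho_0^{f_{h,z}}(w)\to0$. A limit $e$ of $\varepsilon_1w/\|w\|$ then lies in $E_+\setminus\{0\}$ and has $\rho_0^f(e)=0$, contrary to Step 2. So (c) holds on $B_\varepsilon$, and Lemma \ref{lem:glue} applies.
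\end{proof}

We can now prove the main result of this section.

\begin{theorem}[{\bf Gap kernels are metric}]\label{th:metric}
Under {\rm(H)}, the kernel $k_h$ is metric on $X\times Y$. For fixed $X,Y,U,V$ and a fixed degree bound, the pseudometrics can be taken from one semi-algebraic family, with one constant $C$.
\end{theorem}
\begin{proof}
First let $Z=X\times Y$ be compact, with $Z+B_\eta\subseteq U\times V$. Let $\mathcal K\subseteq\mathcal P$ be the closed cone of classes that are convex-concave on $Z+B_\eta$. Fix $h^\circ\in\mathcal K$. By Proposition \ref{prop:good}, finitely many open cubes cover $Z$, each carrying a semi-algebraic family of pseudometrics comparable to $d_h$ for $h\in\mathcal K$ near $h^\circ$.

Let $\mu_h(z,z')$ be the infimum of the lengths of chains in $Z$ from $z$ to $z'$, where each step lies in one cube and is measured by the pseudometric of that cube. By the triangle inequality, no cube needs to be used twice. Hence $\mu_h$ is semi-algebraic, and $\mu_h\gtrsim d_h$ by Lemma \ref{lem:basic}(3). Conversely, the segment $[z,z']$ splits into a bounded number of steps, each inside a cube. On each step $k_h\lesssim\rho_z(z'-z)$, so $\mu_h\lesssim d_h$. A finite cover of the unit sphere of $\mathcal K$, followed by scaling, gives one family for all of $\mathcal K$.

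If $X=\R^n$, apply the compact case to $h(Rx,y)$ with $x$ in the unit ball, and scale back. Treat $Y=\R^m$ in the same way. The constants do not depend on $R$. For fixed $z,z'$, the resulting distance is a bounded semi-algebraic function of large $R$, so it converges as $R\to\infty$. The limit is the required pseudometric.
\end{proof}

\section{Exact SDP representation of convex-concave polynomials}

In this section we show that metric kernels are sums of squares of kernels. The proof is an induction in which the base field grows, so we work over an arbitrary field $K$.

Let $R,R'$ be extensions of $K$, and let $\mathcal A=R\otimes_KR'$. We regard $R$ and $R'$ as subrings of $\mathcal A$. An \emph{amalgam} is a pair of $K$-embeddings of $R$ and $R'$ into one field. Each element of $\mathcal A$ has a value in each amalgam. Write $E\preceq E'$ if $E'-E$ is a sum of squares in $\mathcal A$.

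Let $\mathcal B\subseteq\mathcal A$ be the subring generated by the bounded elements of $R$ and $R'$. Let $\m$ be the ideal of $\mathcal B$ generated by their infinitesimal elements, so that $\mathcal B=\R+\m$. For positive $a\in R$ and $b\in R'$ and rational $e>0$, put
\[
M^e=M^e(a,b)=\sum_{\alpha\in\Q\cap[0,e]}a^\alpha b^{e-\alpha}\mathcal B .
\]
A \emph{form of degree $e$} will now mean a finite real combination $P(p,q)$ of the functions $p^\alpha q^{e-\alpha}$ with $\alpha\in\Q\cap[0,e]$. Every element of $M^e$ lies in $P(a,b)+\m M^e$ for such a form. We use three observations repeatedly.
\begin{itemize}
\item[(S1)] If $P\ge0$ for $p,q\ge0$, then $P(a,b)\succeq0$. Indeed, $P(p^{2N},q^{2N})$ is a nonnegative ordinary binary form for suitable $N$, and so is a sum of squares.
\item[(S2)] If $\pm E_i\preceq G_i$ for $i=1,2$, then $\pm E_1E_2\preceq G_1G_2$. With (S1), this shows that each $E\in M^e$ satisfies $\pm E\preceq c(a^e+b^e)$ for some real $c$. For $E\in\m M^e$, every real $c>0$ will do. Likewise $\pm E\preceq c$ for $E\in\m$ and every real $c>0$.
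\item[(S3)] To prove that an element is a sum of squares, or that it lies in $M^e$, we may enlarge $R$ and $R'$. We may also replace $K$ by any given extension, after enlarging $R$ and $R'$ suitably. To see this, use (F1) to embed the larger field in an ultrapower, and take the corresponding ultrapowers $K^*,R^*,R'^*$ of all three fields. An identity in $R^*\otimes_{K^*}R'^*$ follows from finitely many $K^*$-linear relations. By \L o\'s's theorem it yields an identity of the same shape in $\mathcal A$, in which bounded elements remain bounded.
\end{itemize}
Hypotheses imposed on all amalgams are preserved by the changes in (S3).

\begin{lemma}[{\bf From bounds to membership}]\label{lem:member}
If $E\in\mathcal A$ satisfies $E\lesssim(a+b)^e$ in every amalgam, then $E\in M^e$. When $K$ is a Hahn field and $v(a)\notin v(K)$, it is enough to check the amalgams with $v(a)\ne v(b)$. An element that vanishes in every amalgam is zero.
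\end{lemma}
\begin{proof}
By (S3) and (F2), we may take $K,R,R'$ to be Hahn fields with value groups $\Gamma_0,\Gamma,\Gamma'$. Restricting a series to one coset of $\Gamma_0$ is a $K$-linear map of rank one. By Gaussian elimination, every finite-dimensional $K$-subspace of $R$ or $R'$ has a basis whose values lie in distinct cosets of $\Gamma_0$. Write $E=\sum c_{ij}\phi_i\otimes\psi_j$ in such bases. The nonzero terms have distinct values in the amalgamated sum $\Delta=\Gamma\oplus_{\Gamma_0}\Gamma'$.

The rational cone $\Pi=\Gamma_{\ge0}+\Gamma'_{\ge0}\subseteq\Delta$ is pointed, and every pointed cone extends to a total order. Each order containing $\Pi$ gives an amalgam $\R((\Delta))$ in which the terms of $E$ cannot cancel. This proves the last assertion. In these amalgams, $v(a)\ne v(b)$ whenever $v(a)\notin\Gamma_0$.

Let $\gamma$ be the value of one term. If $\gamma-\alpha v(a)-(e-\alpha)v(b)\notin\Pi$ for all $\alpha\in\Q\cap[0,e]$, then $\Pi$ and the nonzero vectors $ev(a)-\gamma$ and $ev(b)-\gamma$ generate a pointed cone. In the resulting amalgam the assumed bound fails. So for some $\alpha$, the term divided by $a^\alpha b^{e-\alpha}$ has its value in $\Pi$. After moving a scalar from $K$ across the tensor sign, this quotient is a product of two bounded elements.
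\end{proof}

For the next statements, fix a set $Z$, a kernel $k_0=\phi^T\psi$ and a pseudometric $\mu$, all semi-algebraic over $K$ and satisfying \eqref{eq:metric} with a real constant.

\begin{lemma}[{\bf Existence of a center}]\label{lem:center}
Let $K$ be a Hahn field and $z\in Z(R)$. There is a $K$-semi-algebraic function $\tau\ge0$ on $Z$ such that
\begin{equation}\label{eq:tau}
|\tau(w)-\tau(w')|\le\mu(w,w')\le\tau(w)+\tau(w')\quad\mbox{for all }w,w',
\end{equation}
and either $\tau(z)=0$ or $v(\tau(z))\notin v(K)$.
\end{lemma}
\begin{proof}
Each function $\mu(\cdot,w)$ with $w\in Z(K)$ satisfies \eqref{eq:tau}. We may therefore assume that $\mu(z,w)$ is nonzero, with value in $v(K)$, for all such $w$. Embed $R$ in a Hahn field by (F2), and let $\pi:R\to K$ restrict a series to $v(K)$. The function $j(w)=\pi(\phi(z))^T\psi(w)$ is $K$-semi-algebraic, and $j(w)=(1+o(1))k_0(z,w)$ on $Z(K)$. Let $j_0\in K$ be its infimum.

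Suppose $j_0>0$. Then $z$ lies in a $\mu$-ball $S$, defined over $K$, of radius $\asymp\sqrt{j_0}$. On the span of $\phi(S)$, consider the seminorm $c\mapsto\sup_{w\in S}|c^T\psi(w)|/j_0$. By John's ellipsoid theorem and transfer, it is $\asymp\|Lc\|$ for a matrix $L$ over $K$. The vector $L\phi(z)$ is bounded, so it is infinitesimally close to a real vector. The distance from that real vector to $L\phi(S)$ is infinitesimal, and it is the same over $K$ as over $R$. Hence some $w\in S(K)$ makes $L\phi(z)-L\phi(w)$ infinitesimal. Then $k_0(z,w)=(\phi(z)-\phi(w))^T\psi(w)=o(j_0)$, a contradiction.

Thus $j_0=0$. Choose a $K$-semi-algebraic curve $w(r)$, $r>0$, with $j(w(r))<r^2$. Then $\mu(w(r),w(r'))\lesssim r+r'$. The limit $\tau=\lim_{r\downarrow0}\mu(\cdot,w(r))$ exists over $K$, satisfies \eqref{eq:tau}, and has $|\tau-\mu(\cdot,w(r))|\lesssim r$. So $\tau(z)\lesssim r$ for all positive $r\in K$, with one constant. The conclusion follows.
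\end{proof}

We now describe the setting of the induction step. Let $K\subseteq R$ be Hahn fields, and let $t\in R$ be a monomial $T^\gamma$ with $\gamma\notin v(K)$. Let $t'\in R'$ determine the same cut in $K$ as $t$. We identify the real closures of $K(t)$ and $K(t')$, and call this field $K_1$. Let $I$ be the kernel of the map $\mathcal A\to\mathcal A_1:=R\otimes_{K_1}R'$, and let $M^e=M^e(t,t')$.

Choose a $\Q$-linear map $\lambda:v(R)\to\Q$ with $\lambda(v(K))=0$ and $\lambda(v(t))=1$. Define $K$-linear derivations of $R$ by
\[
D\Big(\sum a_\gamma T^\gamma\Big)=\sum\lambda(\gamma)a_\gamma T^\gamma,\qquad \partial=t^{-1}D .
\]
They act on $\mathcal A$ through the first factor. We have $\partial t=1$, and $D$ preserves $\mathcal B$ and $\m$.

\begin{lemma}[{\bf Errors that vanish to second order}]\label{lem:error}
If $E\in\m M^2$ and $E,\partial E\in I$, then $\pm E\preceq\varepsilon(t-t')^2$ for every real $\varepsilon>0$.
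\end{lemma}
\begin{proof}
Call $G$ \emph{dominated} if $\pm G\preceq c(t-t')^2$ for some real $c>0$, and \emph{negligible} if this holds for all real $c>0$. By (S2), both classes are $\mathcal B$-modules, and an element of $\m$ times a dominated element is negligible. Put $\zeta_N=t^{1/N}-t'^{1/N}$ for $N\ge2$. By (S1) and (S2), the elements of $\zeta_N^2M^{2-2/N}$ are dominated.

Let $J$ be the ideal $\bigcup_N\zeta_N\mathcal A$, and let $\mathcal V=1+(\mathcal B\cap I)$. Evaluation in an amalgam over $K_1$ shows that $\mathcal V\subseteq1+\m$. We claim that
\begin{equation}\label{eq:divide}
\mbox{for each }G\in I\mbox{ there is }u\in\mathcal V\mbox{ with }uG\in J .
\end{equation}
The ideal $I$ is generated by the differences $b-b'$, where $b\in K_1\subseteq R$ and $b'$ is its copy in $R'$. These differences lie in $J$ when $b$ belongs to $K_0=K(t^\alpha:\alpha\in\Q)$. By (F3), the finitely many $b$ needed for $G$ lie in $K_0[\beta]$, with $\beta$ a root of $f=\sum a_iZ^i$ as described there. Comparing the equations of $\beta$ and $\beta'$ modulo $J$ gives $u(\beta-\beta')\in J$, where
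\[
u=f'(\beta)^{-1}\sum_ia_i\sum_{j<i}\beta^j\beta'^{\,i-1-j}\in\mathcal V .
\]
Hence $u(b-b')\in J$ for all $b\in K_0[\beta]$, proving \eqref{eq:divide}.

Write $u_1E=\zeta_NE_1$ with $u_1\in\mathcal V$. Applying $\partial$ gives $E_1\in I$, because $\partial\zeta_N$ is invertible. A second use of \eqref{eq:divide} gives $uE=\zeta_N^2E_2$ for some $u\in\mathcal V$ and a larger $N$. If $v(t)\ne v(t')$ in an amalgam, then $|\zeta_N|\asymp(t+t')^{1/N}$ there. So Lemma \ref{lem:member} gives $E_2\in Q(t,t')+\m M^{2-2/N}$ for a form $Q$. For each real $c>0$ there is an amalgam with $t'=ct$, since $t$ and $ct$ determine the same cut. As $uE\in\m M^2$, these amalgams show that $Q(1,c)=0$ for $c\ne1$. Hence $Q=0$, and $uE$ is negligible.

It remains to remove $u$. Put $w=1-u$, and let $G=t^\alpha t'^{1-\alpha}w$ with $\alpha\in\Q\cap[0,1]$. By \eqref{eq:divide} and Lemma \ref{lem:member}, $u_2G\in\zeta_NM^{1-1/N}$ for some $u_2\in\mathcal V$ and some $N$. Since $1\preceq2u_2^2$, we have $G^2\preceq2(u_2G)^2$, so $G^2$ is dominated. These squares generate $w^2M^2$ over $\mathcal B$. Therefore $w^2E$ is negligible, and so is $E=(1+w)uE+w^2E$.
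\end{proof}

\begin{proposition}[{\bf Sums of squares over a field}]\label{prop:sos}
Let $z\in Z(R)$, $z'\in Z(R')$ and $k\in\mathcal A$. Suppose that for some real $C\ge1$, every amalgam satisfies
\[
C^{-1}\mu(z,z')^2\le k\le C\mu(z,z')^2 .
\]
Then $k$ is a sum of squares in $\mathcal A$.
\end{proposition}
\begin{proof}
We use induction on the transcendence degree of $K(z)$ over $K$, for all fields simultaneously. Enlarging $K$ does not increase this degree. By (S3), we may assume that $K$ is a Hahn field. Take $\tau$ from Lemma \ref{lem:center}, and put $t=\tau(z)$ and $t'=\tau(z')$. In every amalgam,
\begin{equation}\label{eq:sandwich}
C^{-1}(t-t')^2\le k\le C(t+t')^2 .
\end{equation}

\emph{Step 1: The leading form.} If $t=t'=0$, then $k=0$. Suppose instead that exactly one of them is zero, or that they determine different cuts in $K$. By the choice of $\tau$, one of them is $o$ of the other in every amalgam. Calling the larger one $t''$, we have $k\asymp t''^2$. Lemma \ref{lem:member} with $a=b=1$ gives $k/t''^2\in c+\m$ with real $c>0$, so $k\succeq0$.

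Otherwise, by (F2) and (S3), we are in the setting of Lemma \ref{lem:error}. By Lemma \ref{lem:member}, $k\in P(t,t')+\m M^2$ for a form $P$ of degree $2$. The amalgams with $t'=ct$ give $P(p,q)\ge C^{-1}(p-q)^2$. If $P(1,1)>0$, then $P\gtrsim p^2+q^2$, and (S1) and (S2) finish the proof. So assume $P(1,1)=0$. Then $P_p(1,1)=0$ and $\kappa:=\frac12P_{pp}(1,1)>0$.

\smallskip
\emph{Step 2: A Schur complement.} Let $\ell$ be the image of $\partial k$ in $\mathcal A_1$. Fix an amalgam over $K_1$. In it $t=t'$, $k=o(t^2)$ and $\ell=o(t)$. By (F2), we may take the ambient field to be a Hahn field extending $R$. For $s=o(t)$, define
\[
\sigma_s\Big(\sum a_\gamma T^\gamma\Big)=\sum a_\gamma(1+s/t)^{\lambda(\gamma)}T^\gamma .
\]
The binomial expansions are summable by Neumann's lemma \cite{Neu}. Thus $\sigma_s$ is a $K$-embedding of $R$, with $\sigma_st=t+s$ and
\[
\sigma_sb-\big(b+s\,\partial b+\tfrac12s^2\partial^2b\big)\lesssim|s/t|^3|b|\qquad(b\in R).
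\]
Using $\sigma_s$ on $R$ and the given embedding on $R'$, we obtain a new amalgam over $K$. The value of $k$ in it is
\begin{equation}\label{eq:taylor}
k^{(s)}=k+\ell s+(\kappa+o(1))s^2 .
\end{equation}

The same expansion applies to $\sum_i\phi_i(z)\otimes\psi_i(z)\in R\otimes_KR$, which lies in $M^2$ by \eqref{eq:tau} and Lemma \ref{lem:member}. It gives $k_0(\sigma_sz,z)=\ell_0s+(\kappa_0+o(1))s^2$, where $\kappa_0$ is real and independent of the amalgam. Nonnegativity forces $\ell_0=0$. Combining this with \eqref{eq:tau}, we obtain
\[
\mu(\sigma_sz,z)\lesssim|s|=|\tau(\sigma_sz)-\tau(z')|\le\mu(\sigma_sz,z').
\]
By the triangle inequality, $k^{(s)}\gtrsim\mu(z,z')^2+s^2$, with a constant independent of the amalgam. Taking $s=-\ell/(2\kappa)$ in \eqref{eq:taylor} gives $k-\ell^2/(4\kappa)\ge c\,\mu(z,z')^2$ for a fixed real $c>0$. In particular, $\ell^2\lesssim\mu(z,z')^2$. Hence, for a real $\kappa'<\kappa$ close to $\kappa$, the element
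\[
k_1=k-\frac{\ell^2}{4\kappa'}\in\mathcal A_1
\]
satisfies the hypothesis of the proposition over $K_1$. Now $t$ is algebraic over $K(z)$ and transcendental over $K$, so the transcendence degree has dropped. By induction, $k_1=\sum_j\xi_j^2$ in $\mathcal A_1$.

\smallskip
\emph{Step 3: An auxiliary form.} There is a form $Q$ of degree $1$ and a real $c>0$ such that
\begin{equation}\label{eq:Q}
Q(1,1)=0,\qquad Q_p(1,1)=1,\qquad P_1:=P-\kappa'Q^2\ge c(p-q)^2 .
\end{equation}
To construct it, put $(p,q)=(e^\theta,e^{-\theta})$ and
\[
w(\theta)=\frac{\sqrt{P(e^\theta,e^{-\theta})/\kappa'}}{4|\sinh(\theta/2)|}.
\]
This function extends continuously with $w(0)=\sqrt{\kappa/\kappa'}>1$, and $w\gtrsim\cosh(\theta/2)$. The functions $e^{b\theta}/\cosh(\theta/2)$ with rational $|b|<\frac12$ span a dense subspace of $C_0(\R)$, by the Hahn--Banach theorem and the uniqueness theorem for Laplace transforms. Approximating a bump function at $0$, we find a combination $\chi$ of these $e^{b\theta}$ with $\chi(0)=1$ and $\sup|\chi|/w<1$. Then $4\sinh(\theta/2)\chi(\theta)$ defines the required form $Q$.

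\smallskip
\emph{Step 4: Lifting the squares.} Let $\xi$ be $\ell$ or one of the $\xi_j$. It is $o(t')$ in every amalgam over $K_1$. By Lemma \ref{lem:member} over $K_1$ with $a=b=1$, the element $\xi/t'$ is the image of some $g\in\mathcal B$, and necessarily $g\in\m$. Put
\[
\tilde\xi=t'g-(t-t')Dg\in\m M^1 .
\]
This is a lift of $\xi$ with $\partial\tilde\xi\in I$. Define $E$ by
\[
k=\kappa'\Big(Q(t,t')+\frac{\tilde\ell}{2\kappa'}\Big)^2+\sum_j\tilde\xi_j^{\,2}+P_1(t,t')+E .
\]
Comparing leading forms gives $E\in\m M^2$. Reducing modulo $I$, before and after applying $\partial$, gives $E,\partial E\in I$. By \eqref{eq:Q}, (S1) and Lemma \ref{lem:error}, $P_1(t,t')+E$ is a sum of squares. Hence so is $k$.
\end{proof}

This yields the general criterion.

\begin{theorem}[{\bf Factorization of metric kernels}]\label{th:factor}
Every metric kernel $k$ on $Z$ is a finite sum of squares of kernels. In particular, there are $N$ and semi-algebraic maps $A,B:Z\to S^N_+$ with
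\[
k(z,z')=\Tr\big(A(z)B(z')\big)\quad\mbox{for all }z,z'\in Z.
\]
If $Z,\phi,\psi,\mu$ vary in a semi-algebraic family with one constant $C$, then one $N$ serves for the whole family.
\end{theorem}
\begin{proof}
We argue over any field $K$. Let $\mathfrak u,\mathfrak u'$ be ultrafilters of $K$-semi-algebraic subsets of $Z$. The germs of semi-algebraic functions along them form real closed fields $R,R'$ \cite[Chapter 7]{BCR}. The germs of the identity map are points $z\in Z(R)$ and $z'\in Z(R')$. By Proposition \ref{prop:sos}, $\sum_i\phi_i(z)\otimes\psi_i(z')$ is a sum of squares in $R\otimes_KR'$. This identity holds pointwise on some rectangle $S\times S'$ with $S\in\mathfrak u$ and $S'\in\mathfrak u'$.

By compactness of the space of pairs of ultrafilters, finitely many such rectangles cover $Z\times Z$. Refine them to disjoint rectangles and multiply by indicator functions. This gives $k(z,z')=\sum_j(a_j(z)^Tb_j(z'))^2$ with semi-algebraic $a_j,b_j$. Take $A$ and $B$ block diagonal, with blocks $a_ja_j^T$ and $b_jb_j^T$.

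If the sizes needed in a real family were unbounded, choose a sequence of members whose sizes tend to infinity. It defines a member of the family over a nonprincipal ultrapower $K$ of $\R$. A semi-algebraic factorization over $K$ gives, by \L o\'s's theorem, factorizations of one size for infinitely many members of the sequence. This is a contradiction.
\end{proof}

We are now in a position to answer the question of the introduction.

\begin{theorem}[{\bf Convex-concave polynomials are SDP representable}]\label{th:main}
Under {\rm(H)}, $h$ is SDP representable on $X\times Y$. The set $\mathcal S$ can be chosen so that the minimum in \eqref{eq:rep} is attained at
\begin{equation}\label{eq:tangent}
q=\nabla_yh(x,y),\qquad t=h(x,y)-q^Ty .
\end{equation}
The size of the representation is bounded in terms of $X,Y,U,V$ and $\deg h$ only.
\end{theorem}
\begin{proof}
By Theorems \ref{th:metric} and \ref{th:factor}, $k_h(z,z')=\Tr(A(z)B(z'))$ on $X\times Y$, with matrices of a size $N$ bounded as stated. For $z'=(x',y')$, consider the affine function
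\[
\ell_{z'}(x,q,t)=t+q^Ty'-h(z')-\nabla_xh(z')^T(x-x'),
\]
and put
\[
\mathcal S=\big\{(x,q,t):\exists\,G\in S^N_+\mbox{ with }\ell_{z'}(x,q,t)=\Tr(GB(z'))\mbox{ for all }z'\in X\times Y\big\}.
\]
The equations are affine in $(x,q,t,G)$, so finitely many of them suffice. Thus $\mathcal S$ is SDP representable.

Let $z=(x,y)\in X\times Y$. If $(x,q,t)\in\mathcal S$, then $t+q^Ty-h(x,y)=\ell_z(x,q,t)\ge0$. If $(q,t)$ is given by \eqref{eq:tangent}, then $\ell_{z'}(x,q,t)=k_h(z,z')$ for all $z'$, by \eqref{eq:gap}. So $(x,q,t)\in\mathcal S$ with $G=A(z)$, and $t+q^Ty=h(x,y)$.
\end{proof}

\section{Applications to robust optimization}

Consider the robust polynomial program
\begin{eqnarray*}
(RP)&\displaystyle\min_{x\in X}&\max_{y\in\Omega_0}h_0(x,y)\\
&\mbox{subject to}&h_i(x,y)\le0\quad\forall\,y\in\Omega_i,\ i=1,\ldots,s .
\end{eqnarray*}
Here $X$ is $\R^n$ or a nonempty compact SDP representable set, and each $\Omega_i$ is nonempty, compact and SDP representable. Each polynomial $h_i$ satisfies (H) with $Y=\Omega_i$. Put $f_i(x)=\max_{y\in\Omega_i}h_i(x,y)$, and let $\mathcal S_i$ be given by Theorem \ref{th:main}. The cone
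\[
\mathcal C_i=\{(q,t):t+q^Ty\le0\mbox{ for all }y\in\Omega_i\}
\]
is SDP representable. So the following problem is a semi-definite program:
\begin{eqnarray*}
(SDP)&\displaystyle\min_{x,\gamma,q_i,t_i}&\gamma\\
&\mbox{subject to}&x\in X,\quad(x,q_i,t_i)\in\mathcal S_i,\ i=0,\ldots,s,\\
&&(q_0,t_0-\gamma)\in\mathcal C_0,\quad(q_i,t_i)\in\mathcal C_i,\ i=1,\ldots,s .
\end{eqnarray*}

\begin{theorem}[{\bf Exact SDP formulation and recovery of solutions}]\label{th:robust}
A pair $(x,\gamma)$ extends to a feasible point of $(SDP)$ if and only if $x$ is feasible for $(RP)$ and $f_0(x)\le\gamma$. Hence the two problems have the same optimal value, and the optimal solutions of $(RP)$ are exactly the $x$-components of the optimal solutions of $(SDP)$.
\end{theorem}
\begin{proof}
It suffices to show, for $x\in X$ and $\gamma\in\R$, that
\begin{equation}\label{eq:epi}
f_i(x)\le\gamma\iff\exists\,(q,t):\ (x,q,t)\in\mathcal S_i,\ (q,t-\gamma)\in\mathcal C_i .
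\end{equation}
If such a pair exists, then $h_i(x,y)\le t+q^Ty\le\gamma$ on $\Omega_i$. Conversely, suppose $f_i(x)\le\gamma$. Let $y^*$ maximize $h_i(x,\cdot)$ on $\Omega_i$, and define $(q,t)$ by \eqref{eq:tangent} at $(x,y^*)$. Then $(x,q,t)\in\mathcal S_i$. The first order optimality condition gives $t+q^Ty\le t+q^Ty^*=f_i(x)\le\gamma$ on $\Omega_i$.
\end{proof}

\begin{corollary}[{\bf Worst-case functions are SOS-convex semi-algebraic}]
If $X$ is compact, each $f_i$ agrees on $X$ with an SOS-convex semi-algebraic function in the sense of \cite{CFGLW}.
\end{corollary}
\begin{proof}
By \eqref{eq:epi}, the epigraph of $f_i$ over $X$ is SDP representable. Hence so is the compact set $\Omega$ of pairs $(a,b)$, with entries in $[-M,M]$, such that $a^Tx+b\le f_i(x)$ on $X$. The function $f_i$ is finite and convex near $X$, so its subgradients at points of $X$ are bounded. For large $M$ we get $f_i(x)=\max_{(a,b)\in\Omega}(a^Tx+b)$ on $X$. Affine functions are SOS-convex, so this has the required form.
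\end{proof}

\begin{example}[{\bf Penalized implementation errors}]
Let $g$ be a convex form that is not a sum of squares \cite{Sau}, and let $X$ and $\Omega$ be compact and SDP representable. For large $c$, the polynomial $h(x,y)=g(x-y)-c\|y\|^2$ satisfies (H) with $Y=\Omega$. It is nonlinear in $y$, and its Hessian in $x$ vanishes along $x=y$. None of the polynomials $h(\cdot,y)$ is SOS-convex, by \cite[Lemma 8]{HN}. Nevertheless, $\max_{y\in\Omega}h(\cdot,y)$ has an SDP representable epigraph over $X$.
\end{example}

\begin{remark}[{\bf Zero-sum games}]
Suppose (H) holds with $X$ and $Y$ compact and SDP representable. Theorem \ref{th:robust} applies to the problems of both players. The set of saddle points of $h$, which is defined by $\max_Yh(x,\cdot)\le\min_Xh(\cdot,y)$, is therefore SDP representable.
\end{remark}

\begin{remark}[{\bf Scope}]
The proof gives no explicit bound on the size of the SDP, and we make no claim of polynomial size or of exactness for the standard moment relaxations. It also uses convexity and concavity on a neighborhood of $X\times\Omega_i$, whereas \cite{CFGLW} needs SOS-convexity only for $y\in\Omega_i$. The explicit SDP of \cite{CFGLW} thus remains preferable when its hypotheses hold.
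\end{remark}

\end{document}
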